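# On the exact worst-case complexity of nonlinear stepsize control algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Toint's nonlinear stepsize control framework describes trust-region and regularization methods through a radius $\delta^\alpha\chi^\beta$, where $\chi$ is a criticality measure. For bounded model Hessians, Grapiglia, Yuan and Yuan (Math Program 152:491–520, 2015) proved a bound of $O(\varepsilon^{-(2+\beta)})$ iterations. We show that this bound is attained, for all $\alpha$ and $\beta$, by a trust-region method in two variables that uses exact Hessians, solves its subproblems exactly and never increases $\delta$. More generally, we prove matching upper and lower bounds for arbitrary growth of the model Hessians. Under the hypotheses of those authors, with growth $O(k^p)$ and $0\le p<1$, the exact exponent of the framework is
$$\max\left\{\frac{2}{1-p},\ \frac{2+\beta}{1-p/2},\ \frac{1+\alpha+\beta}{1-p}\right\}.$$
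For $\beta>0$, enlarging $\delta$ by a fixed factor after each very successful iteration reduces the complexity of the above trust-region method to $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$, and no admissible deterministic update does better. The same order is exact for the Gauss–Newton method whose radius is reset to a power of the residual norm, when the Jacobian is Lipschitz continuous and bounded at the iterates.

**Keywords** Worst-case complexity · Lower bounds · Nonlinear stepsize control · Trust-region methods · Unbounded Hessian approximations

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is of class $C^1$ and $f\ge f_{low}$. The nonlinear stepsize control framework of Toint [15] treats many methods for this problem at once. Among them are the classical trust-region method [3], adaptive cubic regularization (ARC) [2], and methods whose radius is tied to the gradient [7] or to a residual [6,16].

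The framework uses four continuous non-negative functions $\omega,\phi,\psi,\chi$ that can vanish only at stationary points. The function $\omega$ is bounded, and the others need only be defined where $\omega>0$. A subscript $k$ denotes evaluation at $x_k$. Iteration $k$ has a model $m_k$, a symmetric matrix $H_k$ and a stepsize parameter $\delta_k$. For fixed $\alpha\in(0,1]$ and $\beta\in[0,1]$, let
$$F_k=\min\{\omega_k,\phi_k,\psi_k,\chi_k\},\qquad \Delta_k=\delta_k^\alpha\chi_k^\beta,\qquad M_k=1+\max_{i\le k}\|H_i\|.$$
In the following conditions, the $\kappa$'s are positive constants and $q,a\in[0,1]$.

**B1** $\chi_k\le\kappa_\chi\min\{1,\phi_k,\psi_k\}^q$.

**B2** $m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\psi_k\min\{\phi_k/(1+\|H_k\|),\,\Delta_k\}$.

**B3** $\|s_k\|\le\kappa_s\Delta_k$ whenever $\delta_kM_k^{1/\alpha}\le\kappa_\delta\chi_k$.

**B4** $m_k(x_k)=f(x_k)$ and $f(x_k+s_k)-m_k(x_k+s_k)\le\kappa_mM_k^a\|s_k\|^2$.

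Trust-region methods satisfy a stronger form of B3:

**B3⁺** $\|s_k\|\le\kappa_s\Delta_k$ for all $k$.

**Algorithm 1.** (Nonlinear stepsize control [8,15])

**Step 0** Fix $x_1$, $\delta_1>0$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Let $k=1$.

**Step 1** Select $m_k$, $H_k$ and $s_k$ satisfying B2–B4.

**Step 2** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[m_k(x_k)-m_k(x_k+s_k)]$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3** Select
$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2,\end{cases}\tag{1}$$
increase $k$ by one and return to Step 1.

With $q=a=0$, this is exactly the setting of Grapiglia, Yuan and Yuan [8, Sect. 2]. Their additional hypothesis $\phi_k,\psi_k\ge\chi_k$ gives $q=1$. For quadratic models and a Lipschitz gradient, B4 always holds with $a=1$. It holds with $a=0$ if the eigenvalues of the $H_k$ are bounded below.

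For bounded $H_k$, it is proved in [8] that $F_k\le\varepsilon$ is reached in $O(\varepsilon^{-(2+\beta)})$ iterations. The bound becomes $O(\varepsilon^{-2})$ if $\phi_k,\psi_k\ge\chi_k$, $\alpha+\beta\le1$ and $2\alpha+\beta\ge1$. The authors observe that the general bound is not sharp for two of their examples. They ask about the methods of [6,7,16], and about weaker assumptions on $H_k$.

Improved first-order bounds were obtained in a sequel [9], and the order $\varepsilon^{-2}$ is now established for radii proportional to the gradient norm [4,13]. We claim no novelty for bounds of order $\varepsilon^{-2}$ with bounded Hessians. For $\|H_k\|=O(k^p)$, the closest work is that of Leconte and Orban [11] and Diouane, Habiboullah and Orban [5]. The latter obtain the sharp orders $\varepsilon^{-2/(1-p)}$ for $p<1$ and $\exp(\Theta(\varepsilon^{-2}))$ for $p=1$, for a family of trust-region methods that includes gradient-scaled radii. The scaling of the radius does not affect these exponents, which might suggest that the term $\beta$ in [8] is an artifact of the proof.

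We show that it is not, and we determine the complexity of the framework. Our main conclusions are the following.

- Under the hypotheses of [8] with bounded $H_k$, the order $\varepsilon^{-(2+\beta)}$ is exact. If also $\phi_k,\psi_k\ge\chi_k$, the exact order is $\varepsilon^{-\max\{2,1+\alpha+\beta\}}$.
- For growing $H_k$, the new exponent $(2+\beta)/(1-p/2)$ appears, and the value of $a$ matters. Under linear growth, B3⁺ and $q=0$, the complexity is $\exp(\Theta(\varepsilon^{-2}))$ for $a=0$ and $\exp(\Theta(\varepsilon^{-(2+\beta)}))$ for $a=1$.
- Under B3⁺, $q=0$ and bounded $H_k$, an expansion factor $1+\theta$ at very successful iterations gives the exact order $\varepsilon^{-2}\theta^{-1}\log(1+\theta\varepsilon^{-\beta})$, uniformly in $\theta\in(0,\gamma_4-1]$.

These lower bounds concern the framework and specific members of it. They do not assert that ARC or the method of [7] needs more than $O(\varepsilon^{-2})$ iterations with bounded Hessians.

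Section 2 proves the upper bound and Sect. 3 constructs the examples. Section 4 derives explicit orders and treats residual-based radii.

## 2 Upper complexity bounds

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. Let $S_j$ be the set of successful indices $k\le j$, and let $d_k=f(x_k)-f(x_{k+1})\ge0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,q,a,\delta_1$, the $\gamma_i$, the $\eta_i$ and the $\kappa$'s.

Fix $\theta\in[0,\gamma_4-1]$ and consider the condition
$$\delta_{k+1}\ge(1+\theta)\delta_k\quad\text{whenever }\rho_k\ge\eta_2.\tag{2}$$
For $\theta=0$, it adds nothing to (1). Put $\bar\beta=(1-q)\beta$ and $\sigma=(1+a)/2$. For $\varepsilon\in(0,1]$ and $M\ge1$, define
$$R(M)=\varepsilon^{-\bar\beta}M^{\sigma-1},\qquad \Lambda(R)=\frac{\log(1+\theta R)}{\theta},$$
with $\Lambda(R)=R$ when $\theta=0$. Our bounds are expressed through
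$$T^+(M)=M\varepsilon^{-2}\big[1+\Lambda(R(M))\big],\qquad T(M)=T^+(M)+M\varepsilon^{-(1+\alpha+\beta)}.\tag{3}$$

The function $\Lambda$ is increasing, $\Lambda(R)/R$ is non-increasing, and
$$e^{\theta\Lambda(R)}=1+\theta R\ge R/\Lambda(R).\tag{4}$$
Since $R(M)$ is non-increasing, so are $T^+(M)/M$ and $T(M)/M$. The identity $M\Lambda(R(M))=\varepsilon^{-\bar\beta}M^\sigma\Lambda(R(M))/R(M)$ shows that $T^+$ and $T$ are non-decreasing.

Throughout this section we assume B1–B4, (2) and
$$F_k>\varepsilon\quad\text{for }k=1,\dots,N.\tag{5}$$
Condition B2 then gives
$$d_k\ge\eta_1\kappa_c\,\varepsilon\min\{\varepsilon/M_k,\Delta_k\},\qquad k\in S_N.\tag{6}$$

The first lemma refines an argument of Powell [12], also used in [8, Lemma 1].

**Lemma 1** *Let $k\le N$ and $\rho_k<\eta_2$.*

*(a) If $\|s_k\|\le\kappa_s\Delta_k$, then $\Delta_k\ge c\,\varepsilon M_k^{-\sigma}$ and $\delta_k^\alpha\ge c\,\varepsilon^{1-q\beta}M_k^{-\sigma}$.*

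*(b) Otherwise, $\delta_k^\alpha\ge c\,\varepsilon^\alpha/M_k$.*

*Proof* Part (b) follows from B3 and $\chi_k>\varepsilon$. For (a), let $t=\min\{1,\phi_k,\psi_k\}\ge\varepsilon$. By B2, B4 and $\rho_k<\eta_2$,
$$(1-\eta_2)\kappa_c\,t\min\{t/M_k,\Delta_k\}\le\kappa_m\kappa_s^2M_k^a\Delta_k^2.$$
If the minimum is $t/M_k$, then $\Delta_k\ge ctM_k^{-\sigma}$. Otherwise $\Delta_k\ge ctM_k^{-a}\ge ctM_k^{-\sigma}$, since $a\le\sigma$. Finally, B1 gives $\delta_k^\alpha=\Delta_k\chi_k^{-\beta}\ge ct^{1-q\beta}M_k^{-\sigma}$. □

A successful iteration can have a very small radius, because $\chi$ may have dropped since $\delta$ was last reduced. The next proof charges such iterations to the step accepted at the point where that reduction took place.

**Lemma 2** *We have $\sum_{k\in S_N}1/T(M_k)\le C(f(x_1)-f_{low})$. Under B3⁺, the same holds with $T^+$ in place of $T$.*

*Proof* Divide $\{1,\dots,N\}$ into blocks of consecutive indices, starting a block at $1$ and at every index that is not very successful. It suffices to bound the sum over the successful indices of each block by $C$ times the decrease of $f$ in that block.

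Fix a block with first index $i$. Its other iterations are very successful, so (1) and (2) give
$$\delta_k\ge(\gamma_1/\gamma_4)(1+\theta)^{k-i}\delta_i\quad\text{for all $k$ in the block}.\tag{7}$$
Below, $k$ denotes a successful index of the block. We may assume that there is one.

*Case 1: $i=1$ and $\rho_1\ge\eta_2$.* Here $\Delta_k\ge c\varepsilon^\beta\ge c\varepsilon$. By (6), $d_k\ge c\varepsilon^2/M_k\ge c/T^+(M_k)$.

*Case 2: Lemma 1(b) applies at $i$.* Here $\Delta_k\ge c\varepsilon^{\alpha+\beta}/M_k$, so
$$d_k\ge c\min\{\varepsilon^2,\varepsilon^{1+\alpha+\beta}\}/M_k\ge c/T(M_k).$$
This case cannot occur under B3⁺.

*Case 3: Lemma 1(a) applies at $i$.* The first successful index $i'$ of the block is $i$ or $i+1$, and $x_{i'}=x_i$. Hence $\chi_{i'}=\chi_i$ and $\Delta_{i'}\ge\gamma_1^\alpha\Delta_i\ge c\varepsilon/M_{i'}$. By (6),
$$d_{i'}\ge c\varepsilon^2/M_{i'}.\tag{8}$$
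Write $R_k=R(M_k)$. From (7), Lemma 1(a), $M_k\ge M_i$ and $\chi_k>\varepsilon$,
$$\Delta_k\ge c(1+\theta)^{\alpha(k-i)}\varepsilon^{1+\bar\beta}M_k^{-\sigma}=c(1+\theta)^{\alpha(k-i)}\frac{\varepsilon}{M_kR_k}.\tag{9}$$

Call $k$ *late* if $k-i\ge(\gamma_4/\alpha)\Lambda(R_k)$, and *early* otherwise. Since $\log(1+\theta)\ge\theta/\gamma_4$, it follows from (4) that a late index satisfies $(1+\theta)^{\alpha(k-i)}\ge R_k/\Lambda(R_k)$. Thus (6) and (9) give
$$d_k\ge c\,\frac{\varepsilon^2}{M_k}\min\left\{1,\frac1{\Lambda(R_k)}\right\}\ge\frac{c}{T^+(M_k)}\qquad\text{for late }k.$$

If there are early indices, let $j$ be the largest. Their number is at most $j-i+1\le C[1+\Lambda(R_j)]$. Each of them satisfies $i'\le k\le j$, and hence $T^+(M_k)\ge M_{i'}\varepsilon^{-2}[1+\Lambda(R_j)]$. Therefore, by (8),
$$\sum_{k\text{ early}}\frac1{T^+(M_k)}\le\frac{C\varepsilon^2}{M_{i'}}\le Cd_{i'}.$$
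As $T\ge T^+$, both assertions follow. □

To include the unsuccessful iterations, we combine the usual counting argument [2, Theorem 2.1] with summation by parts.

**Theorem 1** *Suppose that B1–B4, (2) and (5) hold. Then, with no restriction on the growth of $H_k$,*
$$\sum_{k=1}^N\frac1{T(M_k)}\le C\,(1+f(x_1)-f_{low}).\tag{10}$$
*Under B3⁺, the same holds with $T^+$ in place of $T$.*

*Proof* By Lemma 1 and (7), $\delta_j^\alpha\ge c\varepsilon/M_j$ for $j\le N$. Rule (1) gives
$$\gamma_1\delta_j\le\delta_{j+1}\le\delta_1\gamma_4^{|S_j|}\gamma_2^{\,j-|S_j|}.$$
Taking logarithms, we obtain
$$j\le C\big(|S_j|+\log(e/\varepsilon)+\log M_j\big),\qquad j\le N.\tag{11}$$
For $k\le N$, let $w_k=1/T(M_k)$, or $w_k=1/T^+(M_k)$ under B3⁺. Put $w_{N+1}=0$ and $M_0=1$. Multiplying (11) by $w_j-w_{j+1}\ge0$ and summing gives
$$\sum_{k=1}^Nw_k\le C\left(\sum_{k\in S_N}w_k+w_1\log\frac e\varepsilon+\sum_{k=1}^Nw_k\log\frac{M_k}{M_{k-1}}\right).$$
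Lemma 2 bounds the first term. Since $w_k\le\varepsilon^2/M_k$, the second is at most $1$, and the third is at most $\sum_k(1/M_{k-1}-1/M_k)\le1$. □

*Remark 1* Smoothness of $f$ was not used. Theorem 1 therefore applies to the composite and multiobjective versions of the framework in [8, Sect. 4], with the merit function in place of $f$. If $q=1$, and either B3⁺ holds or $\alpha+\beta\le1$, it gives $\sum_{k\le N}1/M_k=O(\varepsilon^{-2})$.

## 3 Lower complexity bounds

We first show that Theorem 1 is sharp under B3⁺, and then under B3. The last subsection gives an example that does not depend on $\varepsilon$. As in Cartis, Gould and Toint [1], we prescribe the data seen by the algorithm and construct the objective afterwards.

### 3.1 Trust-region case

**Algorithm 2.** (Trust region scaled by the Cauchy step length) For $f\in C^2$ and $g=\nabla f$, apply Algorithm 1 with
$$\omega=\min\{1,\|g\|\},\qquad\phi=\psi=\|g\|,\qquad\chi=\min\left\{\omega^q,\ \frac{\|g\|^3}{|g^T\nabla^2f\,g|}\right\},\tag{12}$$
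where the quotient is $+\infty$ if its denominator vanishes. The step is a global minimizer of
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks\quad\text{subject to }\|s\|\le\Delta_k.$$

When the curvature along $g$ is positive, the quotient in (12) is the length of the unconstrained Cauchy step. Lengths of this kind were used to set the radius by Shi and Guo [14], with a different update.

Algorithm 2 satisfies B1 and B3⁺ with $\kappa_\chi=\kappa_s=1$. It satisfies B2 with $\kappa_c=1/2$, which is the Cauchy decrease inequality [3, Theorem 6.3.1]. If $\|\nabla^2f\|\le L$ and $H_k\succeq-M_k^aI$, then B4 holds with $\kappa_m=(L+1)/2$.

An *implementation* is a deterministic way of choosing among the global minimizers and of choosing $\delta_{k+1}$ in (1). These choices may depend on the values and gradients at all points tried so far, and on the Hessians and matrices $H_i$ at the iterates reached so far. We write $x=(x^{(1)},x^{(2)})$ for points of $\mathbb R^2$, and $e_1=(1,0)$.

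**Lemma 3** *There is an absolute constant $L$ with the following property. Let $f_0\in C^\infty(\mathbb R^2)$ satisfy $\|\nabla^2f_0\|\le1$. Let $Z\subset\mathbb R^2$ have no accumulation point, and let $A_z$, $z\in Z$, be symmetric matrices of norm at most $1$. Then some $f\in C^\infty(\mathbb R^2)$ satisfies $|f-f_0|\le1$, $\|\nabla^2f\|\le L$ and*
$$f(z)=f_0(z),\qquad\nabla f(z)=\nabla f_0(z),\qquad\nabla^2f(z)=A_z\qquad(z\in Z).$$

*Proof* Fix a smooth $\zeta:\mathbb R^2\to[0,1]$ that is supported in the unit ball and equals $1$ near $0$. Choose pairwise disjoint balls with centres $z\in Z$ and radii $\varrho_z\le1$. Add to $f_0$ the locally finite sum
$$\sum_{z\in Z}\tfrac12(x-z)^T\big(A_z-\nabla^2f_0(z)\big)(x-z)\ \zeta\!\left(\frac{x-z}{\varrho_z}\right).$$
Each term is bounded by $\varrho_z^2$. By scaling, its second derivatives are bounded independently of $\varrho_z$. □

**Lemma 4** *Let $\nabla f(x)=-\lambda e_1$ with $\lambda>0$, and let $b\ge1$. Let $s$ minimize the quadratic model with matrix $H$ over $\|s\|\le\Delta$.*

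*(a) If $H=\operatorname{diag}(b,1)$, then $s=\min\{\Delta,\lambda/b\}e_1$, and the model decrease is at most $\lambda s^{(1)}$.*

*(b) If $H=\operatorname{diag}(b-1,-b^a)$, then $0<s^{(1)}\le\min\{\Delta,\lambda/b\}$. If, moreover, $f(x)-f(x+s)\le\lambda s^{(1)}$ and the step is successful, then*
$$\Delta\le\kappa_\eta\lambda b^{-\sigma},\qquad\text{where }\kappa_\eta=\sqrt{2/\eta_1}.$$

*Proof* Part (a) is immediate. In (b), the matrix has a negative eigenvalue, so $\|s\|=\Delta$. On this circle the model decrease equals
$$\lambda s^{(1)}-\tfrac12h\,(s^{(1)})^2+\tfrac12b^a\Delta^2,\qquad h=b-1+b^a\ge b.$$
Hence $s^{(1)}=\min\{\Delta,\lambda/h\}$, and the model decrease is at least $b^a\Delta^2/2$. The actual decrease is at most $\lambda^2/b$. Success therefore requires $\eta_1b^a\Delta^2/2\le\lambda^2/b$. □

**Theorem 2** *Let $\varepsilon\in(0,1/2]$, $N\ge1$ and $1\le b_1\le\dots\le b_N$. Consider any implementation of Algorithm 2 for which*
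$$\delta_{k+1}\le(1+\theta)\delta_k\quad\text{for all }k.\tag{13}$$
*There are $f\in C^\infty(\mathbb R^2)$ with $\|\nabla^2f\|\le L$, and matrices with $\|H_k\|\le b_k$ and $H_k\succeq-M_k^aI$, such that the run from $x_1=0$ has $F_k=2\varepsilon$ for all $k\le N$, and*
$$f(x_1)-\inf f\le C\left(1+\sum_{k=1}^N\frac1{T^+(b_k)}\right).\tag{14}$$
*If all $b_k$ equal $1$, then $H_k=\nabla^2f(x_k)$ for $k\le N$.*

*Proof* Let $\lambda=2\varepsilon$. We run $N$ iterations, supplying the values and gradients of the linear function $-\lambda x^{(1)}$. Each new iterate is declared *flat* or *curved*, and receives the following data.

| Type of $x_k$ | $\nabla^2f(x_k)$ | $H_k$ | $\chi_k$, by (12) |
|---|---|---|---|
| flat | $\operatorname{diag}(0,-1)$ | $\operatorname{diag}(b_k-1,-b_k^a)$ | $\lambda^q$ |
| curved | $I$ | $\operatorname{diag}(b_k,1)$ | $\lambda$ |

Then $F_k=\lambda$ and $\|H_k\|\le b_k\le M_k$, so that $H_k\succeq-M_k^aI$. By Lemma 4, every step has $0<s_k^{(1)}\le\lambda$, so no iterate is revisited after it is left. At a curved point, $\rho_k\ge1$.

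The types are assigned in phases, the first of which begins at $x_1$. A phase begins with a flat point. If this point is left at iteration $i$, the next
$$\ell_i=\lfloor\Lambda(R(b_i))\rfloor$$
points are curved. The point after them begins the next phase.

We estimate the decrease during one phase. By Lemma 4(b), $d_i\le\lambda^2/b_i$ and $\delta_i^\alpha\lambda^{q\beta}\le\kappa_\eta\lambda b_i^{-\sigma}$. For $1\le l\le\ell_i$ with $i+l\le N$, it follows from (13) and $\alpha\le1$ that
$$d_{i+l}\le\lambda\Delta_{i+l}\le(1+\theta)^l\delta_i^\alpha\lambda^{1+\beta}\le C(1+\theta)^l\frac{\varepsilon^2}{b_iR(b_i)}.$$
Moreover,
$$\sum_{l=1}^{\ell_i}(1+\theta)^l\le\gamma_4\int_0^{\Lambda(R(b_i))}e^{\theta t}\,dt=\gamma_4R(b_i).$$
Thus the decrease during the phase is at most
$$\frac{C\varepsilon^2}{b_i}\le\frac{2C(1+\ell_i)}{T^+(b_i)}.\tag{15}$$

The first phase contributes at most $C$, and a phase whose flat point is not left contributes nothing. For any other phase, let $i'<i$ be the iteration at which the preceding flat point was left. Then $\ell_{i'}\ge\ell_i$ and $i'+\ell_{i'}<i$. Since $T^+$ is non-decreasing,
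$$\frac{1+\ell_i}{T^+(b_i)}\le\sum_{k=i'}^{i'+\ell_{i'}}\frac1{T^+(b_k)}.$$
These ranges of indices are disjoint for different phases. Hence (15) gives
$$\lambda x_{N+1}^{(1)}=\sum_{k=1}^Nd_k\le C\left(1+\sum_{k=1}^N\frac1{T^+(b_k)}\right).\tag{16}$$

It remains to construct $f$. Let $Z$ consist of $x_1$ and all trial points. Their first coordinates are at most $X=x_{N+1}^{(1)}+1$. Choose a smooth $\varphi$ with $0\le\varphi''\le1$ that equals $-\lambda t$ for $t\le X$ and is constant for $t\ge X+2$. Apply Lemma 3 to $f_0(x)=\varphi(x^{(1)})$, with the declared Hessians at the iterates and $A_z=0$ at the other points of $Z$. The resulting function reproduces all the data, and hence the run. Finally, $f(x_1)-\inf f\le\lambda(X+2)+1$, so (14) follows from (16). □

*Remark 2* In this construction, $\nabla^2f$ and $\chi$ change rapidly. That is not needed for the order $\varepsilon^{-(2+\beta)}$ if the $H_k$ may be inexact. Let $\theta=q=0$, take $f=f_0$, and replace $\chi$ by the Lipschitz function $\max\{\omega(x),1-\|x\|\}$. Use $H_k=\operatorname{diag}(0,-1)$ while $x_k=0$, and $H_k=I$ afterwards. By Lemma 4(b), $\delta_k^\alpha\le\kappa_\eta\lambda$ from the first success onwards. The iterations with $x_k^{(1)}<1$ decrease $f$ by at most $2$ in total, and each later one decreases it by at most $\kappa_\eta\lambda^{2+\beta}$.

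### 3.2 General case

The extra term in $T$ comes from the iterations at which B3 places no bound on the step. The next example deliberately takes a poor step at those iterations. Its purpose is to show what B3 can guarantee.

**Theorem 3** *Let $\varepsilon$, $N$, $b_k$ and the implementation be as in Theorem 2. There is a run of Algorithm 1 on some $f\in C^\infty(\mathbb R^2)$ with $\|\nabla^2f\|\le L$, using the measures (12) and quadratic models, such that B1–B4 hold with the constants of Sect. 3.1, $\|H_k\|\le b_k$ and $F_k=2\varepsilon$ for $k\le N$, and*
$$f(x_1)-\inf f\le C\left(1+\sum_{k=1}^N\frac1{T(b_k)}\right).$$

*Proof* Let $k_0$ be the first index with $T^+(b_k)\le b_k\varepsilon^{-(1+\alpha+\beta)}$, or $N+1$ if there is none. As $T^+(b)/b$ is non-increasing,
$$T(b_k)\le2T^+(b_k)\quad(k<k_0),\qquad T(b_k)\le2b_k\varepsilon^{-(1+\alpha+\beta)}\quad(k\ge k_0).$$
For $k<k_0$, follow the previous construction. By (16), these iterations decrease $f$ by at most $C(1+\sum_{k<k_0}1/T(b_k))$.

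For $k\ge k_0$, declare every newly accepted point curved, but use $H_k=\operatorname{diag}(b_k-1,-b_k^a)$. If $\delta_kM_k^{1/\alpha}\le\kappa_\delta\chi_k$, minimize the model over the ball of radius $\Delta_k$. Otherwise, use the radius $\max\{\Delta_k,2\kappa_\eta\}$. Conditions B1–B4 remain valid, and by Lemma 4(b) every step of the second kind is rejected.

The first successful iteration with $k\ge k_0$ has $d_k\le\lambda^2\le1$. Every later one has $\chi_k=\lambda$ and $\delta_k^\alpha\le(\kappa_\delta\lambda)^\alpha/M_k$. Hence
$$d_k\le\lambda\Delta_k\le\kappa_\delta^\alpha\lambda^{1+\alpha+\beta}/b_k\le C/T(b_k).$$
The function $f$ is now obtained exactly as before. □

### 3.3 One objective for all accuracies

Gratton, Sim and Toint [10] showed that many $O(\cdot)$ complexity bounds become $o(\cdot)$ when the objective is fixed, and gave an example in which the exponent nevertheless cannot be lowered. The exponent $2+\beta$ cannot be lowered in this way either.

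**Theorem 4** *Let $\tau\in(0,1]$. Consider any implementation of Algorithm 2 with $q=0$ and $H_k=\nabla^2f(x_k)$ that never increases $\delta_k$. There are a starting point and a function $f\in C^\infty(\mathbb R^2)$, bounded below and with $\|\nabla^2f\|\le L$, on which reaching $F_k\le\varepsilon$ takes at least $c\,\varepsilon^{-(2+\beta-\tau)}$ iterations for every sufficiently small $\varepsilon$.*

*Proof* Let
$$\lambda(t)=(1+t^2)^{-(1+\tau)/2},\qquad f_0(x)=\int_{x^{(1)}}^\infty\lambda(t)\,dt.$$
Then $f_0>0$, $\|\nabla^2f_0\|\le1$, and $f_0$ is convex where $x^{(1)}\ge0$. Start from $x_1=(1,0)$, supply the values and gradients of $f_0$, and write $t_k=x_k^{(1)}$. Declare the first iterate in each strip $2^j\le x^{(1)}<2^{j+1}$ flat and all others curved, with $b_k=1$. Then $F_k=\lambda(t_k)$ and $0<s_k^{(1)}\le1$.

By Lemma 3, every finite part of this run is realized by a function $f\ge-1$ with $\|\nabla^2f\|\le L$. Theorem 1 therefore gives $\inf_kF_k=0$, that is, $t_k\to\infty$. Consequently the trial points have no accumulation point, and Lemma 3 provides one function realizing the whole run.

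When the flat point of strip $j$ is left, convexity of $f_0$ and Lemma 4(b) give $\delta_k^\alpha\le\kappa_\eta\lambda(2^j)$. The new iterate has first coordinate at most $2^j+2$. All further steps in the strip have length at most $\kappa_\eta\lambda(2^j)^{1+\beta}$. For $j\ge2$, crossing the strip thus takes at least $c\,2^j\lambda(2^j)^{-(1+\beta)}$ iterations.

Given a small $\varepsilon$, take the largest $j$ with $\lambda(2^{j+1})>\varepsilon$. Then $F_k>\varepsilon$ until strip $j$ is crossed. Also $\lambda(2^j)\le C\varepsilon$ and $2^j\ge c\varepsilon^{-1/(1+\tau)}\ge c\varepsilon^{-(1-\tau)}$, which proves the claim. □

## 4 Exact orders and extensions

### 4.1 Polynomial growth of the model Hessians

Fix $p\in[0,1]$. Let $N(\varepsilon)$ be the supremum of the $N$ satisfying (5), over all runs of Algorithm 1 that obey B1–B4, (2) and
$$\|H_k\|\le\kappa_Hk^p,\qquad f(x_1)-f_{low}\le\kappa_f.$$
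For the lower bounds, the class must contain the examples of Sect. 3, continued after iteration $N$ with $H_k=0$. We therefore assume that $\kappa_c\le1/2$, that $\kappa_\chi,\kappa_s,\kappa_H\ge1$, and that $\kappa_m$ and $\kappa_f$ are sufficiently large, independently of $\varepsilon$. Constants may now depend on $p$, and in Corollary 2 also on $\theta$. All orders refer to $\varepsilon\to0$.

**Corollary 1** *Let $\theta=0$, so that every update in (1) is allowed. If $p<1$, then $N(\varepsilon)=\Theta(\varepsilon^{-E})$, where*
$$E=\max\left\{\frac2{1-p},\ \frac{2+\bar\beta}{1-\sigma p},\ \frac{1+\alpha+\beta}{1-p}\right\}.$$
*If $p=1$, then $\log N(\varepsilon)=\Theta(\varepsilon^{-E})$, where*
$$E=\begin{cases}\max\{2,\ 1+\alpha+\beta\},&a<1,\\ \max\{2+\bar\beta,\ 1+\alpha+\beta\},&a=1.\end{cases}$$
*Under B3⁺, the same statements hold with the terms containing $\alpha$ deleted.*

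*Proof* The monotonicity properties of $T$ give $T(M_k)\le(1+\kappa_H)T(k^p)$. For $p<1$ and any $\theta$, they also give $(k/N)^pT(N^p)\le T(k^p)\le T(N^p)$ for $k\le N$, and hence
$$\frac N{T(N^p)}\le\sum_{k=1}^N\frac1{T(k^p)}\le\frac N{(1-p)T(N^p)}.\tag{17}$$
For $\theta=0$,
$$T(N^p)=N^p\varepsilon^{-2}+N^{\sigma p}\varepsilon^{-(2+\bar\beta)}+N^p\varepsilon^{-(1+\alpha+\beta)}.$$
Theorem 1 and (17) yield $N\le CT(N^p)$, so $N\le C\varepsilon^{-E}$. Conversely, $N=\lfloor\varepsilon^{-E}\rfloor$ satisfies $N\le T(N^p)$. By (17), Theorem 3 with $b_k=k^p$ gives an admissible run of this length.

Let $p=1$. We always have $T(k)\ge k\varepsilon^{-E}$, so Theorem 3 gives an admissible run with $N=\lfloor\exp(\varepsilon^{-E})\rfloor$. On the other hand, $T(k)\le3k\varepsilon^{-E}$ for $k\ge k_1$, where $k_1=1$ if $a=1$ and $k_1=\lceil\varepsilon^{-\bar\beta/(1-\sigma)}\rceil$ otherwise. Theorem 1 then gives $\log N\le\log k_1+C\varepsilon^{-E}=O(\varepsilon^{-E})$.

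Under B3⁺, use $T^+$ and Theorem 2 instead. □

**Table 1** Exact exponents under rule (1). The last column refers to $\log N(\varepsilon)$.

| Hypotheses | $p=0$ | $0<p<1$ | $p=1$ |
|---|---|---|---|
| $q=a=0$, B3 (as in [8]) | $2+\beta$ | $\max\{\frac2{1-p},\frac{2+\beta}{1-p/2},\frac{1+\alpha+\beta}{1-p}\}$ | $\max\{2,1+\alpha+\beta\}$ |
| $q=a=0$, B3⁺ | $2+\beta$ | $\max\{\frac2{1-p},\frac{2+\beta}{1-p/2}\}$ | $2$ |
| $q=0$, $a=1$, B3 or B3⁺ | $2+\beta$ | $\frac{2+\beta}{1-p}$ | $2+\beta$ |
| $q=1$, B3 | $\max\{2,1+\alpha+\beta\}$ | $\frac{\max\{2,1+\alpha+\beta\}}{1-p}$ | $\max\{2,1+\alpha+\beta\}$ |
| $q=1$, B3⁺ | $2$ | $\frac2{1-p}$ | $2$ |

*Remark 3* The last row agrees with the orders in [5]. For $q=1$, the measures (12) satisfy $\phi,\psi\ge\chi$. The fourth row therefore shows that, in the $O(\varepsilon^{-2})$ result [8, Theorem 3], the hypothesis $\alpha+\beta\le1$ is necessary, while $2\alpha+\beta\ge1$ can be removed.

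**Corollary 2** *Fix $\theta>0$ and $p<1$. Let $\ell(\varepsilon)=\log(1/\varepsilon)$ if $\bar\beta(1-p)>(1-a)p$, and $\ell(\varepsilon)=1$ otherwise. Then*
$$N(\varepsilon)=\Theta\Big(\big[\varepsilon^{-2}\ell(\varepsilon)+\varepsilon^{-(1+\alpha+\beta)}\big]^{1/(1-p)}\Big).$$
*Under B3⁺, the second summand is deleted.*

*Proof* At $N=\varepsilon^{-2/(1-p)}$ we have $R(N^p)=\varepsilon^{-u}$, where $u=\bar\beta-(1-a)p/(1-p)$. If $u\le0$, then $\Lambda(R(N^p))\le1$ for all larger $N$. In every case, $\Lambda(R(N^p))\le C\log(1/\varepsilon)$. The upper bound now follows from $N\le CT(N^p)$, or from $N\le CT^+(N^p)$ under B3⁺.

For the lower bound, use the expansion factor $1+\theta$, which satisfies both (2) and (13). Take $N=\lfloor(\varepsilon^{-2}\ell(\varepsilon))^{1/(1-p)}\rfloor$. If $u>0$, then $R(N^p)\ge\varepsilon^{-u/2}$ for small $\varepsilon$. Thus $N\le CT^+(N^p)$ for either sign of $u$. Since (17) also holds for $T^+$, Theorem 2 gives an admissible run of this length. The second summand is obtained in the same way from Theorem 3. □

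The next statement concerns individual implementations rather than the whole framework.

**Corollary 3** *Apply Algorithm 2 with $q=0$ and exact Hessians to the functions $f\in C^2(\mathbb R^2)$ with $\|\nabla^2f\|\le L$ and $f(x_1)-\inf f\le\kappa_f$, where $\kappa_f$ is sufficiently large.*

*(a) Every implementation that multiplies $\delta_k$ by exactly $1+\theta$ at very successful iterations has worst-case complexity $\Theta(\varepsilon^{-2}\Lambda(\varepsilon^{-\beta}))$, uniformly in $\theta\in[0,\gamma_4-1]$. For $\theta=0$, this is $\Theta(\varepsilon^{-(2+\beta)})$.*

*(b) If $\beta>0$, every implementation has worst-case complexity $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$.*

*Proof* Here $M_k\le1+L$, and B4 holds with $\kappa_m=L$. By (4), $\Lambda(\varepsilon^{-\beta})\ge1/\gamma_4$. Part (a) thus follows from Theorem 1 and from Theorem 2 with $b_k=1$. For (b), note that every implementation satisfies (13) with $\theta=\gamma_4-1$. □

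### 4.2 Residual-based radii

Let $f=\frac12\|r\|^2$, where $r$ has Jacobian $J$. The methods of Zhang and Wang [16] and Fan [6] are described in [8] by the choices
$$m_k(x_k+s)=\tfrac12\|r_k+J_ks\|^2,\qquad\Delta_k=\delta_k\|r_k\|^\gamma,\qquad F_k=\min\{1,\|J_k^Tr_k\|,\|r_k\|^\gamma\},$$
together with the reset rule
$$\delta_1=1,\qquad\delta_{k+1}=\begin{cases}1,&\rho_k\ge\eta_1,\\ \nu\delta_k,&\rho_k<\eta_1,\end{cases}\tag{18}$$
where $\nu\in(0,1)$. We allow any $\gamma\in(0,1]$, and let $s_k$ minimize the model over $\|s\|\le\Delta_k$. Table 1 of [8] lists the bound $O(\varepsilon^{-3})$ for these methods. Since (18) is not of the form (1), we consider both rules.

**Theorem 5** *Suppose that $J$ is Lipschitz continuous and that $\{J_k\}$ is bounded.*

*(a) Reaching $F_k\le\varepsilon$ takes $O(\varepsilon^{-2})$ iterations under rule (1), and $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations under rule (18). The constants depend only on the parameters of the method and on upper bounds for $\|r_1\|$, $\|J_k\|$ and the Lipschitz constant.*

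*(b) For all $\nu$, $\eta_1$ and $\gamma$, and all small $\varepsilon$, the order for rule (18) is attained by one quadratic equation in two unknowns, with those three bounds independent of $\varepsilon$.*

*Proof* (a) Assume (5), and put $\eta_2=\eta_1$ under rule (18). Condition B2 holds with $H_k=J_k^TJ_k$ and $\phi=\psi=\|J^Tr\|$. We have $\|r(x_k+s_k)-r_k-J_ks_k\|\le C\|s_k\|^2$ and $\|r_k+J_ks_k\|\le\|r_1\|$, so B4 holds whenever $\Delta_k\le1$. The argument of Lemma 1(a) gives
$$\rho_k<\eta_2\ \Longrightarrow\ \Delta_k\ge c\varepsilon.\tag{19}$$
Since $\|r_k\|\le\|r_1\|$, it follows that $\delta_k\ge c\varepsilon$ under either rule. At a successful iteration, (6) then yields
$$\|r_k\|\big(\|r_k\|-\|r_{k+1}\|\big)\ge d_k\ge c\varepsilon^2\min\{1,\|r_k\|^\gamma\}\ge c\varepsilon^2\|r_k\|.$$
Hence $|S_N|\le C\varepsilon^{-2}$. Under rule (1), the counting that led to (11) completes the proof. Under rule (18), the bound $\delta_k\ge c\varepsilon$ allows at most $C\log(e/\varepsilon)$ consecutive rejections.

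(b) We make the iterates zigzag across a valley. Define
$$Q(z,D)=\frac{Dz^2}{2(1+z^2)^{3/2}},\qquad G(z,D)=\frac{Dz}{\sqrt{1+z^2}}-z.$$
Choose $z_*>0$ such that $Q_*=z_*^2/(1+z_*^2)$ lies in $(\nu(1-\eta_1),\,1-\eta_1)$, and let $D_*=2\sqrt{1+z_*^2}$. At $(z_*,D_*)$ we have $Q=Q_*$, $G=z_*$ and $\partial G/\partial z=1-2Q_*\in(-1,1)$. Thus $G(\cdot,D_*)$ maps every sufficiently small compact interval $K$ centred at $z_*$ into its interior. By continuity, we can fix such a $K\subset(0,\infty)$ and $\tau\in(0,1/2)$ so that
$$G(z,D)\in K,\quad\nu(1-\eta_1)<Q(z,D)<1-\eta_1\qquad\text{on }K\times[(1-\tau)D_*,D_*].\tag{20}$$

Let $\lambda=2\varepsilon$, and let $j$ be the integer with $\nu\lambda<\nu^j\le\lambda$. Put $\mu=D_*\lambda\nu^{-j}\in[D_*,D_*/\nu)$, $x_1=(0,\lambda z_*/\mu)$ and
$$r(x)=1-\lambda x^{(1)}+\frac\mu2\Big[(x^{(2)})^2-(x_1^{(2)})^2\Big].$$
Consider an iterate $x$ with $r=r(x)\in[1-\tau,1]$ and $z=\mu|x^{(2)}|/\lambda\in K$. The point $x_1$ is of this kind, and $F_k>\varepsilon$ at all such iterates.

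For a radius $\Delta\le1$, put $D=\mu\Delta/\lambda$ and $P=\Delta\|\nabla r(x)\|\le C\varepsilon\Delta$. For small $\varepsilon$ we have $P<r$, so the step is $s=-\Delta\nabla r/\|\nabla r\|$. The value of $z$ at $x+s$ is $|G(z,D)|$, and
$$r(x+s)=r-P(1-Q),\qquad\rho=(1-Q)\left(1+\frac{PQ}{2r-P}\right),\qquad Q=Q(z,D).$$
In particular, $\rho\le0$ if $Q\ge1$, and $1-Q\le\rho\le1-Q+C\varepsilon$ otherwise.

For $\delta=\nu^j$, we have $D=D_*r^\gamma\in[(1-\tau)D_*,D_*]$. By (20), this step is accepted and the new $z$ lies in $K$. For $\delta=1,\nu,\dots,\nu^{j-1}$, the value of $Q$ is at least $1/\nu$ times as large. By (20) and compactness, it exceeds $1-\eta_1$ by a margin independent of $\varepsilon$. These $j$ distinct steps are therefore rejected when $\varepsilon$ is small.

The accepted step reduces $r$ by an amount in $(0,C\varepsilon^2]$. Hence the pattern is repeated at least $c\varepsilon^{-2}$ times before $r<1-\tau$, each time with $j\ge\log(1/\lambda)/\log(1/\nu)$ rejections.

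Finally, $r_1=1$ and $J$ has Lipschitz constant $\mu$. To bound $J_k$ along the whole run, note that $|r_k|\le1$, so all steps have length at most $1$. For the constants in (a), only the iterations just counted are needed, and on these $\|J_k\|\le C\varepsilon$. All their trial points lie in a fixed strip $|x^{(2)}|\le C$. If a global bound is desired, one may replace $(x^{(2)})^2$ outside this strip by a smooth function with bounded first and second derivatives, without changing the counted iterations. □

*Remark 4* In part (b), the bound on $\|J_k\|$ for the quadratic equation itself is asserted for the counted iterations only. The modification at the end of the proof gives an equation, quadratic on the region used by those iterations, whose Jacobian is bounded everywhere.

## 5 Conclusion

We have determined the worst-case complexity of the nonlinear stepsize control framework for all $\alpha$ and $\beta$ and arbitrary growth of the model Hessians. The bound $O(\varepsilon^{-(2+\beta)})$ of Grapiglia, Yuan and Yuan cannot be improved under their hypotheses. The loss arises when $\delta$ is reduced at a point where $\chi$ is large and is then used at points where $\chi$ is small.

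For trust-region methods with bounded Hessians, ordering the criticality measures removes this loss. Forcing $\delta$ to expand reduces it to a logarithm, which no deterministic update of the form (1) can remove from Algorithm 2 when $q=0$ and $\beta>0$.

Our examples with exact Hessians have uniformly Lipschitz gradients but not uniformly Lipschitz Hessians, and the growing matrices are prescribed rather than generated by a secant formula. The exact orders under either of these further restrictions are not determined here.
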